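# Exact Approximation Rates for Softmax Gradient Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax layer with tied input and output weights is always the gradient of a convex function. Chaudhari, Pranav, and Moura proved that such layers uniformly approximate the gradient of every continuously differentiable convex potential. We determine how the error depends on the width $n$ in dimension $d$. Under the same hypothesis, we find the exact worst-case order for every concave modulus of continuity of the gradient. For $\alpha$-Hölder gradients with $0<\alpha\le1$, it is $n^{-2\alpha/((d+1)\alpha+d-1)}$. For strongly convex potentials whose gradients have smoothness $\alpha>1$, the exact order is $n^{-\alpha/d}$, which passes the $n^{-1/d}$ barrier of max-affine constructions. We also prove an inverse theorem that recovers smoothness from the rate, and we show that the faster rates fail without strong convexity.

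## 1 Introduction

Many learning problems ask for a vector field that is the gradient of a convex function. Examples include optimal transport maps and gradients of convex regularizers. Building this property into an architecture guarantees it for all values of the weights, but may raise the number of neurons needed for a given accuracy.

Chaudhari, Pranav, and Moura [1] study monotone gradient networks (mGradNets) of the form
$$g(x)=W^\top\operatorname{softmax}\big(t(Wx+b)\big).\tag{1}$$
Their main result [1, Thm. 1] is that these networks approximate $\nabla F$ uniformly on $[0,1]^d$ whenever $F$ is convex and continuously differentiable on a slightly larger cube. It gives no rate. The network rates known to us all come from a maximum of affine functions, which is the limit $t\to\infty$ of the potential of (1). Such a maximum has gradient error at least of order $n^{-1/d}$, even for a quadratic potential [9].

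**Contributions**: We prove upper and lower bounds for (1) that match up to constant factors (Table 1). Thm. 1 covers every potential allowed in [1, Thm. 1]. Thms. 2 and 3 show that a finite $t$ exploits smoothness of every order when the potential is strongly convex. Thm. 4 is a converse for individual potentials. Prop. 2 shows that strong convexity cannot be dropped from Thm. 2. The lower bounds place no restriction on $W$, $b$, or $t$.

| Potential | Regularity of $\nabla F$ | Bound from max-affine results | Exact worst-case order |
|---|---|---|---|
| convex | Hölder, $0<\alpha\le1$ | $n^{-2\alpha/(d\alpha+d)}$ | $n^{-2\alpha/((d+1)\alpha+d-1)}$ |
| strongly convex | Hölder, $\alpha>1$ | $n^{-1/d}$ | $n^{-\alpha/d}$ |

*Table 1: Uniform gradient error with $n$ neurons. The exponent improves for every $\alpha\ne1$.*

**Paper Organization**: Sec. 2 discusses earlier work, and Sec. 3 collects basic properties of (1). Sec. 4 treats general convex potentials (4.1), smooth strongly convex potentials (4.2), optimality and the converse (4.3), and degenerate Hessians (4.4).

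**Notation**: Let $Q=[0,1]^d$ and $Q_\delta=[-\delta,1+\delta]^d$ for a fixed $\delta>0$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|f\|_K=\sup_K|f|$. The Hessian and Jacobian are $H_F$ and $J_g$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For $\alpha=k+\beta$ with an integer $k\ge0$ and $0<\beta\le1$, $\mathcal H^\alpha$ is the Hölder space $C^{k,\beta}$. Positive constants $c,C$ may change between lines. They depend on $d$, the domains, and the parameters of the function class, but never on $n$ or the network. The symbol $\asymp$ means equality up to such constants.

## 2 Related Work

The theorem of [1] builds on the density of log-sum-exp functions among convex functions, proved by Calafiore, Gaubert, and Possieri [2]. There are related density theorems for differences of log-sum-exp functions [3] and for gradients of homogeneous potentials [4].

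Rates for function values go back to Dudley [5] and to Bronshteyn and Ivanov [6]: a maximum of $n$ affine functions approximates a Lipschitz convex function within $O(n^{-2/d})$ (see also [7]). Lemaire, Pagès, and Yeo [8] deduce the bound $O(n^{-2/d}+t^{-1}\log n)$ for log-sum-exp networks. Taking difference quotients gives the third column of Table 1. Park and Kim [9] prove that $n^{-1/d}$ is the sharp $W^{1,p}$ rate, for $p<\infty$, of max-affine approximation of $L$-smooth convex functions. Their lower bound does not transfer to (1), as Rem. 3 explains. Hoburg, Kirschen, and Abbeel [10] observed that softmax models fit data better than max-affine ones.

The closest precedent for high-order convergence comes from complex geometry. Refining a theorem of Tian [11], Donaldson [12] showed that algebraic metrics approximate a $C^\infty$ polarized Kähler metric faster than any power of the degree. On toric manifolds, the invariant algebraic metrics have log-sum-exp potentials [13]. Our results concern the exact order under finite smoothness, with freely chosen rows and scale.

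We borrow several ideas. Thm. 1 places a net in the variable $x+\nabla F(x)$, as in [5, 6, 7]. Its gain comes from confining that net to a sparse family of hyperplanes. Lemma 4 uses the classical saddle-point method [14]. The counting step in Prop. 1 adapts the trigonometric moment method of Ma, Wu, and Yang [15] for Gaussian mixtures. Thm. 4 uses Bernstein's telescoping argument [16].

## 3 Softmax Monotone Gradient Networks

This section interprets (1) probabilistically and relates its accuracy to the location of the rows of $W$.

**Definition 1 (Softmax mGradNet).** $\mathcal N_n$ is the set of maps (1) with *scale* $t>0$ and at most $n$ *rows* $w_k\in\mathbb R^d$. The best approximation error of a potential $F$ is
$$E_n(F)=\inf_{g\in\mathcal N_n}\|g-\nabla F\|_Q.$$

We have $g=\nabla G$ for the convex function $G(x)=t^{-1}\log\sum_ke^{t(w_k\cdot x+b_k)}$. Let $V_x$ be the random vector that takes the value $w_k$ with probability $\pi_k(x)=e^{t(w_k\cdot x+b_k-G(x))}$. Then
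$$g(x)=\mathbb EV_x,\qquad J_g(x)=t\operatorname{Cov}(V_x),\qquad \mathbb Ee^{tV_x\cdot y}=e^{t(G(x+y)-G(x))}.\tag{2}$$

**Remark 1.** If $g\in\mathcal N_n$ and $a,a'>0$, then $x\mapsto a\,g(x_0+a'x)+p$ belongs to $\mathcal N_n$ and has rows $aw_k+p$. In particular, the output bias allowed in [1] does not enlarge $\mathcal N_n$.

**Remark 2.** Expanding an integer power of $e^{tG}$ shows that $g$ also has a representation (1), possibly with more rows, whose scale is any positive integer multiple of $t$. Hence, if $t\le T$, then $g$ has a representation with scale in $[T,2T]$.

**Remark 3.** With the $2d$ rows $\pm\sqrt{d/t}\,e_j$ and $b=0$, we have $g(x)\to x$ locally uniformly as $t\to0$. Thus $E_{2d}(|x|^2/2)=0$, although this is the hard example for max-affine functions. Each of our lower bounds must therefore account for small scales.

**Lemma 1 (Concentration of the Rows).** If $|g(x+y)-p|\le\eta$ for all $|y|\le r$, then
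$$\mathbb E\exp(tr|V_x-p|_\infty)\le2d\,e^{tr\eta}.$$

*Proof.* By (2), $\mathbb Ee^{t(V_x-p)\cdot y}\le e^{tr\eta}$ for $|y|=r$. Sum over $y=\pm re_j$. ∎

**Lemma 2 (Width, Scale, and Accuracy).** Let $K,K'$ be closed cubes with $K'\subset\operatorname{int}K$. Let $F$ be $L$-smooth on $K$, and suppose that $\nabla F(K')$ contains a ball of radius $r_0$. If $g\in\mathcal N_n$ has scale $t$ and $\|g-\nabla F\|_K\le\epsilon$, then
$$n^{-1/d}\le C(\epsilon+t^{-1/2}),\qquad C=C(K,K',L,r_0).$$

*Proof.* The claim is trivial unless $r=t^{-1/2}\le\operatorname{dist}(K',\partial K)$. For $x\in K'$, apply Lemma 1 with $p=\nabla F(x)$ and $\eta=\epsilon+Lr$. Some row then satisfies $|w_k-p|_\infty\le\epsilon+(L+\log(2d))r$. So $n$ cubes of this half-side cover $\nabla F(K')$, and comparing volumes gives the claim. ∎

If $F$ is $\mu$-strongly convex, the ball condition holds with $r_0=r_0(\mu,K')$. Indeed, $F(x)-p\cdot x$ has an interior minimizer on $K'$ whenever $p$ is close enough to the gradient at the center.

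## 4 Approximation Rate Results

### 4.1 Gradients of Convex Functions

We begin with the potentials of [1, Thm. 1], grouped by the continuity of their gradients.

**Definition 2 (Convex Potentials with a Given Modulus).** Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, and strictly increasing, with $\omega(0)=0$. The class $\mathcal C_\omega$ consists of the convex $F\in C^1(Q_\delta)$ with $|\nabla F(x)-\nabla F(y)|\le\omega(|x-y|)$.

By uniform continuity, every convex $F\in C^1(Q_\delta)$ lies in some $\mathcal C_\omega$.

The hardest gradients change quickly across a curved surface. For $0<\kappa<1$, let $q$ be the continuous function that equals $0$ on $[0,1]\cup[3,\infty)$, equals $1$ on $[1+\kappa,2]$, and is affine on the two remaining intervals. Let $\psi$ be the radial function with $\nabla\psi(y)=q(|y|)\,y/|y|$ that vanishes for $|y|\ge3$. Then $|\nabla\psi|\le1$, and $-I\preceq H_\psi\preceq\kappa^{-1}I$ almost everywhere.

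**Lemma 3 (Cost of a Spherical Transition).** There are $\kappa_0,R,c>0$, depending only on $d$, with the following property. If $\kappa\le\kappa_0$ and a network (1) satisfies
$$|g(y)-2y-\nabla\psi(y)|\le1/8\qquad\text{for }|y|\le3,$$
then at least $c\kappa^{-(d-1)/2}$ of its rows satisfy $|w_k|\le R$.

*Proof.* We first bound the scale from below. Note that $|g(y)|\le8$ for $|y|\le3$. If $t\ge1$, Lemma 1 and Jensen's inequality give $\mathbb Ee^{|V_y|_\infty}\le2de^8$ for $|y|\le2$. For these $y$,
$$\mathbb E|V_y|^2\le C_1,\qquad\|J_g(y)\|\le C_1t,$$
where $C_1$ depends only on $d$. If $t<1$, Rem. 2 gives $\|J_g(y)\|\le2C_1$ instead. The radial component of $g$ increases by at least $3/4$ between radii $1$ and $1+\kappa$. For small $\kappa_0$, this forces $t\ge1$ and $t\ge c/\kappa$.

Let $S$ be the sphere of radius $1+\kappa$, with uniform probability measure $\sigma$. Define the convex cones
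$$\Gamma_k=\{y:w_k\cdot y\ge\tfrac52|y|\}.$$
Take $R=8C_1$, and let $A(y)$ be the sum of $\pi_k(y)$ over the $k$ with $|w_k|\le R$ and $y\in\Gamma_k$. For $y\in S$,
$$\frac{23}8\le\mathbb EV_y\cdot\frac y{|y|}\le\frac52+RA(y)+\frac{C_1}R.$$
Thus $A\ge1/(4R)$ on $S$.

It remains to bound the contribution of one row. Fix $k$ with $\Gamma_k\cap S\ne\emptyset$, and set $\phi(y)=G(y)-w_k\cdot y-b_k$. This function is convex and nonnegative, and $\pi_k=e^{-t\phi}$. On $\Gamma_k\cap\{|y|\le1\}$, its radial derivative is at most $2+\frac18-\frac52=-\frac38$. Hence $\phi(y)\ge\frac38(1-|y|)$ throughout $\Gamma_k$.

Suppose that $\phi\le u$ at two points $y,y'\in\Gamma_k\cap S$. Their midpoint $z$ lies in $\Gamma_k$ and has $\phi(z)\le u$, so $|z|\ge1-8u/3$. Therefore
$$|y-y'|^2=4\big((1+\kappa)^2-|z|^2\big)\le C(\kappa+u).$$
This gives $\sigma(\Gamma_k\cap\{\phi\le u\})\le C(\kappa+u)^{(d-1)/2}$, and so
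$$\int_{\Gamma_k\cap S}\pi_k\,d\sigma\le C\int_0^\infty e^{-v}(\kappa+v/t)^{(d-1)/2}\,dv\le C\kappa^{(d-1)/2}.$$
Integrating $A\ge1/(4R)$ over $S$ proves the lemma. ∎

The next theorem shows that many small copies of this transition form a worst case.

**Theorem 1 (Exact Gradient Rate for Convex Functions).** For large $n$, define $r_n>0$ by $\omega(r_n)^{d+1}r_n^{d-1}=n^{-2}$. Then
$$\sup_{F\in\mathcal C_\omega}E_n(F)\asymp\omega(r_n).$$
For $\omega(r)=r^\alpha$ with $0<\alpha\le1$, this order is $n^{-2\alpha/((d+1)\alpha+d-1)}$. The lower bound already holds for potentials that are strongly convex with a constant independent of $n$.

*Proof.* Put $m(r)=\omega(r)^{-(d+1)/2}r^{-(d-1)/2}$, so that $m(r_n)=n$. For $r\le r'$,
$$1\le\frac{\omega(r')}{\omega(r)}\le\Big(\frac{m(r)}{m(r')}\Big)^{2/(d+1)}.$$
Changing $n$ by a constant factor therefore changes $\omega(r_n)$ by at most a constant factor. It suffices to show, for small $r$, that $Cm(r)$ rows achieve error $C\omega(r)$, and that error $c\omega(r)$ can require $cm(r)$ rows.

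*Upper bound.* By Rem. 1, we may subtract a linear function and assume $|\nabla F|\le B:=\omega(\operatorname{diam}Q_\delta)$. Extend $F$ to $\mathbb R^d$ as the supremum of its tangent planes. Its convex conjugate $F^*$ is then infinite outside the ball of radius $B$. Let $r\le\delta$, $\epsilon=\omega(r)$, and $h=\epsilon r$.

Let $\Sigma$ be the set of points of $[-B,1+B]^d$ that have at least one coordinate in $\epsilon\mathbb Z$. Choose a $\sqrt{h/2}$-net $Z$ of $\Sigma$ with
$$\#Z\le C\epsilon^{-1}h^{-(d-1)/2}=Cm(r).$$
The rows of our network are the points
$$w(z)=\arg\min_v\big\{F^*(v)+\tfrac12|v-z|^2\big\},\qquad z\in Z,$$
and a row $w$ receives the bias $-F^*(w)$.

Fix $x\in Q$, and put $p=\nabla F(x)$ and $\phi(v)=F(x)+F^*(v)-x\cdot v$. Then $\phi$ is convex and nonnegative, $\phi(p)=0$, and the softmax weight of a row $w$ is proportional to $e^{-t\phi(w)}$. Testing the supremum that defines $F^*(v)$ at $x+r(v-p)/|v-p|$ gives
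$$\phi(v)\ge r(|v-p|-\epsilon).$$

Let $w$ be a row with $|w-p|_\infty\ge2\epsilon$, so that $\phi(w)\ge h$. Some coordinate varies by at least $\epsilon$ on the segment from $x+p$ to $x+(p+w)/2$. The segment therefore meets $\Sigma$ at a point $x+v$, and convexity gives $\phi(v)\le\phi(w)/2$. Choose $z\in Z$ with $|x+v-z|^2\le h/2$. Expanding the square shows that $w(z)$ also minimizes $u\mapsto\phi(u)+\frac12|x+u-z|^2$. Hence
$$\phi(w(z))\le\phi(v)+h/4\le\phi(w)-h/4.$$
The weight of $w$ is thus at most $e^{-th/4}$. It follows that
$$|g(x)-p|\le2\sqrt d\,\epsilon+2B\,(\#Z)\,e^{-th/4},$$
which is at most $C\epsilon$ for a large $t$ independent of $x$.

*Lower bound.* Concavity gives $r\le\omega(r)/\omega(1)$ for $r\le1$. Set $a=C_2\omega(r)$, where the constant $C_2$ is large enough that $\kappa=r/a\le\kappa_0$. For small $r$, choose at least $ca^{-d}$ points $x_j$ whose mutual distances exceed $(R+6)a$ and whose $3a$-neighborhoods lie in $Q$. Define
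$$F_0(x)=|x|^2+\sum_ja^2\psi\Big(\frac{x-x_j}a\Big).$$
This potential is $1$-strongly convex. For $x,x'\in Q_\delta$ at distance $u$, concavity of $\omega$ gives
$$|\nabla F_0(x)-\nabla F_0(x')|\le2u+2a\min(1,u/r)\le C_3\,\omega(u).$$
Hence $F_0/C_3\in\mathcal C_\omega$.

Suppose that $\|g-\nabla F_0\|_Q\le a/8$. For each $j$, Lemma 3 applies to $y\mapsto(g(x_j+ay)-2x_j)/a$, whose rows are $(w_k-2x_j)/a$. Each of the disjoint balls $\{|w-2x_j|\le Ra\}$ therefore contains at least $c\kappa^{-(d-1)/2}$ rows of $g$. The total is at least
$$ca^{-d}(a/r)^{(d-1)/2}\ge c\,m(r).$$
Rescaling by $1/C_3$ completes the proof. ∎

### 4.2 Gradients of Smooth Strongly Convex Functions

To pass the order $n^{-1/d}$, we keep $t$ finite and approximate $e^{tF}$ by exponentials with positive coefficients. The coefficients come from a Fourier expansion in the imaginary directions.

**Lemma 4 (Positive Exponential Sums).** Let $0<\rho\le1$, and let $f$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$. Assume that
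$$\begin{aligned}\|H_f(x+i\xi)\|&\le L&&\text{for }x\in\mathbb R^d,\ |\xi|_\infty\le2\rho,\\ \operatorname{Re}H_f(x+i\xi)&\succeq\mu I&&\text{for }x\in Q_\delta,\ |\xi|_\infty\le\rho,\end{aligned}$$
where $\mu>0$. If $\lambda=t\rho^2\ge C_0$, then there is a sum $S(x)=\sum_wc_we^{tw\cdot x}$ of at most $C(t\rho)^d$ terms, with all $c_w>0$, such that
$$\|Se^{-tf}-1\|_{Q_{\delta/2}}\le Ct^{d+1}e^{-c\lambda}.$$
The constants $C_0,C,c$ depend only on $d,\delta,\mu,L$.

*Proof.* Take $C_0\ge1$, so that $t\ge\lambda\ge1$ and $t\rho\ge1$. Fix an even $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]^d$. For $w$ in the lattice $\Lambda=\frac\pi{t\rho}\mathbb Z^d$, put $f_w(z)=f(z)-w\cdot z$ and
$$a_w(x)=(2\rho)^{-d}\int\chi(\xi/\rho)\,e^{tf_w(x+i\xi)}\,d\xi,\qquad x\in Q_\delta.$$
The substitution $\xi\mapsto-\xi$ shows that $a_w(x)$ is real. The numbers $a_w(x)e^{tw\cdot x}$ are the Fourier coefficients of the smooth function $\chi(\xi/\rho)e^{tf(x+i\xi)}$ on $[-\rho,\rho]^d$. Evaluating its Fourier series at $\xi=0$ gives
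$$\sum_{w\in\Lambda}a_w(x)e^{-tf_w(x)}=1.\tag{3}$$

Write $T_x(\xi)=f(x+i\xi)-f(x)-i\nabla f(x)\cdot\xi$. For $x\in Q_\delta$ and $|\xi|_\infty\le\rho$, Taylor's formula and Cauchy's estimates give
$$\operatorname{Re}T_x(\xi)\le-\tfrac\mu2|\xi|^2,\qquad|\nabla^jT_x(\xi)|\le C_j\rho^{2-j}\quad(j\ge1).\tag{4}$$
In particular, $|a_w(x)|\le e^{tf_w(x)}$.

*The coefficients are almost constant.* On holomorphic functions of $x+i\xi$, we have $\partial_{x_j}=-i\partial_{\xi_j}$. Integration by parts moves this derivative onto the cutoff, whose gradient is supported where $|\xi|\ge\rho/2$. By (4),
$$|\nabla a_w(x)|\le C\rho^{-1}e^{-\mu\lambda/8}e^{tf_w(x)}.$$
Let $x_w$ minimize $f_w$ on $Q_\delta$, and define $c_w=a_w(x_w)$. By convexity, $f_w\le f_w(x)$ on the segment from $x_w$ to $x$. Integrating along this segment yields
$$|a_w(x)-c_w|\,e^{-tf_w(x)}\le Cte^{-c\lambda}.\tag{5}$$
We keep the set $\mathcal W$ of those $w$ for which $x_w$ is interior to $Q_\delta$. These satisfy $w=\nabla f(x_w)$, so they lie in a set of diameter at most $C$. Hence $\#\mathcal W\le C(t\rho)^d$.

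*The retained coefficients are positive.* For $w\in\mathcal W$,
$$(2\sqrt\lambda)^dc_we^{-tf_w(x_w)}=\int\chi(u/\sqrt\lambda)\,e^{tT_{x_w}(u/\sqrt t)}\,du.$$
Let $H=H_f(x_w)$. By (4), the exponent differs from $-\frac12u^\top Hu$ by at most $C|u|^3/\sqrt\lambda$, and both have real part at most $-\frac\mu2|u|^2$. The integral is therefore within $C/\sqrt\lambda$ of
$$\int e^{-u^\top Hu/2}\,du\ge(2\pi/L)^{d/2}.$$
It is positive when $C_0$ is large.

*The discarded terms are small.* Let $x\in Q_{\delta/2}$ and $w\notin\mathcal W$. Then $|x-x_w|\ge\delta/2$, so strong convexity gives $f_w(x_w)\le f_w(x)-\mu\delta^2/8$. Combining this with $|c_w|\le e^{tf_w(x_w)}$ and (5), we get
$$|a_w(x)|e^{-tf_w(x)}\le Cte^{-c\lambda}.$$
We also have
$$a_w(x)e^{-tf_w(x)}=2^{-d}\int\chi(u)\,e^{tT_x(\rho u)}e^{-it\rho(w-\nabla f(x))\cdot u}\,du.$$
By (4) and repeated integration by parts, the modulus of this integral is at most
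$$C\lambda^{2d+2}\big(1+t\rho|w-\nabla f(x)|\big)^{-2d-2}.$$
Take the geometric mean of the two bounds and sum over $w\notin\mathcal W$, recalling that $t\rho w\in\pi\mathbb Z^d$. The discarded terms of (3) total at most $Cte^{-c\lambda}$, with a smaller $c$.

Applying (5) to each retained term of (3) now proves the lemma with $S(x)=\sum_{w\in\mathcal W}c_we^{tw\cdot x}$. ∎

**Definition 3 (Smooth Strongly Convex Potentials).** For $\alpha>1$ and $\mu>0$, the class $\mathcal S_\alpha(\mu,L)$ consists of the $\mu$-strongly convex $F$ on $Q_\delta$ with $\|\nabla F\|_{\mathcal H^\alpha(Q_\delta)}\le L$.

After smoothing at frequency $N$, such a potential satisfies Lemma 4 with $\rho$ of order $(\log N)/N$. The factor $\log N$ in $\rho$ is what keeps logarithms out of the width.

**Theorem 2 (High-Order Gradient Approximation).** Every $F\in\mathcal S_\alpha(\mu,L)$ satisfies $E_n(F)\le Cn^{-\alpha/d}$ for all $n\ge1$.

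*Proof.* Normalize $F(0)=0$, and extend $F$ to $\mathbb R^d$ with $\mathcal H^{\alpha+1}$ norm at most $C$ [17, Ch. VI]. The extension need not be convex. Let $\varphi$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals $1$ near the origin. For large $N$, put $f=F*N^d\varphi(N\,\cdot)$ and $\gamma=\min(1,\alpha-1)$. All moments of $\varphi$ of positive order vanish, so Taylor's formula gives, on $\mathbb R^d$,
$$|\nabla f-\nabla F|\le CN^{-\alpha},\qquad\|H_f-H_F\|\le CN^{-\gamma},\qquad|\nabla^3f|\le CN^{1-\gamma}.$$

A bounded function $u$ with spectrum in the ball of radius $N$ is entire and satisfies $|u(x+i\xi)|\le e^{N|\xi|}\|u\|_{\mathbb R^d}$ (apply [18, Ch. 6] along lines). Using this for the third derivatives of $f$, we obtain
$$\|H_f(x+i\xi)-H_F(x)\|\le CN^{-\gamma}e^{N|\xi|}.$$
Set $\rho=\gamma\log N/(4\sqrt d\,N)$. The right side is at most $CN^{-\gamma/2}$ for $|\xi|_\infty\le2\rho$. Hence Lemma 4 applies for large $N$, with constants independent of $N$.

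Choose $t=A\rho^{-2}\log N$, where $A$ is a large constant. Then $t\rho\le CAN$, and the relative error in Lemma 4 is at most $C(AN^2)^{d+1}N^{-cA}$. Fix $A$ with $cA>2d+2+2\alpha$. For large $N$, the function $G=t^{-1}\log S$ is the potential of a network with at most $CN^d$ rows, and
$$\|G-f\|_{Q_{\delta/2}}\le N^{-2\alpha}.$$

For $x\in Q$, a unit vector $v$, and $h=N^{-\alpha}$, convexity of $G$ gives
$$v\cdot\nabla G(x)\le\frac{G(x+hv)-G(x)}h\le v\cdot\nabla f(x)+Ch+\frac{2N^{-2\alpha}}h.$$
Since $v$ is arbitrary, $\|\nabla G-\nabla F\|_Q\le CN^{-\alpha}$. Take $N=cn^{1/d}$. Bounded values of $n$ are covered by $E_1(F)\le C$. ∎

Thm. 2 also gives rates for the nonconvex result [1, Thm. 2].

**Corollary 2.1.** Let $\alpha\ge1$ and $\nabla F\in\mathcal H^\alpha(Q_\delta)$, where $F$ need not be convex. There are $g_1,g_2\in\mathcal N_n$ with $\|g_1-g_2-\nabla F\|_Q=O(n^{-\alpha/d})$.

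*Proof.* For large $A$, both $F+A|x|^2$ and $A|x|^2$ are strongly convex. Apply Thm. 2 to each, or Thm. 1 if $\alpha=1$. ∎

### 4.3 Optimality and an Inverse Theorem

The construction above uses a scale of order $N^2/\log N$, where $N=n^{1/d}$. We now show that no accurate network has a scale of larger order. As a result, accurate networks obey the same derivative bounds as trigonometric polynomials of degree comparable to $N$. We use the following form of the classical two-constants theorem.

**Lemma 5 (Propagation of Smallness).** Let $u$ be holomorphic near the disc $|\zeta|\le\rho$. Suppose that $|u|\le A$ on the disc and $|u|\le\eta\le A/e$ on its real diameter. Then
$$|u(\zeta)|\le\eta\,(A/\eta)^{4|\zeta|/(\pi\rho)},\qquad|u^{(m)}(0)|\le4\,m!\,\eta\Big(\frac{\log(A/\eta)}\rho\Big)^m.$$

*Proof.* Rescale to $\rho=1$. In the upper half-disc, the harmonic measure of the arc is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi|\zeta|$. The lower half-disc is symmetric. Subharmonicity of $\log|u|$ gives the first bound. Cauchy's estimate on the circle of radius $1/\log(A/\eta)$ gives the second. ∎

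**Proposition 1 (Analyticity of Accurate Networks).** Let $K,K'$ be closed cubes with $K'\subset\operatorname{int}K$, and let $0<\gamma\le1$. Let $F$ be $\mu$-strongly convex and $L$-smooth on $K$. Suppose that $N=n^{1/d}\ge N_0$ and that $g\in\mathcal N_n$ satisfies $\|g-\nabla F\|_K\le N^{-1-\gamma}$.

Then, for every $x\in K'$ and every real unit vector $v$, the map $\zeta\mapsto g(x+\zeta v)-\nabla F(x)$ is holomorphic and bounded by $1$ on $|\zeta|\le\rho$, where

(a) $\rho=c/N$ in general;

(b) $\rho=c(\log N)/N$ if $H_F$ exists and is $\gamma$-Hölder on $K$ with constant $L$.

The constants $c,N_0$ depend only on $K,K',\gamma,\mu,L$.

*Proof.* Throughout, $N$ is large. By Lemma 2, the scale of $g$ satisfies $t\le C_1N^2$, with $C_1\ge1$. Consider any representation of $g$ whose scale $\tau$ satisfies
$$N^2/\log N\le\tau\le2C_1N^2.\tag{6}$$
For this representation, put $p=\nabla F(x)$, $U=\sqrt\tau(V_x-p)$, and $M(z)=\mathbb Ee^{z\cdot U}$. Lemma 1 with $r=\tau^{-1/2}$ gives $\mathbb Ee^{|U|_\infty}\le C$. Moreover,
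$$g(x+\zeta v/\sqrt\tau)-p=\frac{\mathbb E[Ue^{\zeta v\cdot U}]}{\sqrt\tau\,M(\zeta v)}.\tag{7}$$
For complex $|\zeta|\le c$, the numerator is bounded and $|M(\zeta v)-1|\le1/2$. Rem. 2 provides a representation with $\tau\asymp N^2$, which proves (a).

For (b), we first show that $U$ is nearly Gaussian. Let $H=H_F(x)$. For real $z$ with $|z|\le\log N$, identity (2) and Taylor's formula give
$$\big|\log M(z)-\tfrac12z^\top Hz\big|\le\sqrt\tau N^{-1-\gamma}|z|+L\tau^{-\gamma/2}|z|^{2+\gamma}.$$
Consequently, for these $z$,
$$|M(z)e^{-z^\top Hz/2}-1|\le N^{-3\gamma/4}.\tag{8}$$
Define $R\asymp\sqrt{\log N}$ by $e^{2LR^2}=N^{\gamma/16}$. Since $|M(\zeta v)|\le M((\operatorname{Re}\zeta)v)$, the function $M(\zeta v)e^{-\zeta^2v^\top Hv/2}-1$ is bounded by $3N^{\gamma/16}$ on the disc $|\zeta|\le2R$. Lemma 5, with $2/\pi<2/3$, yields
$$|M(\zeta v)e^{-\zeta^2v^\top Hv/2}-1|\le N^{-\gamma/8},\qquad|\zeta|\le R.\tag{9}$$

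On this smaller disc, $|M(\zeta v)|\ge\frac12e^{-LR^2/2}$. By Cauchy–Schwarz and (8), the numerator of (7) is at most $Ce^{LR^2}$. Thus (7) is holomorphic and bounded by $C\tau^{-1/2}N^{\gamma/16}\le1$. The conclusion therefore holds with $\rho=R/\sqrt\tau$. By Rem. 2, it remains to prove that
$$t\le CN^2/\log N.\tag{10}$$

We may assume that $t\ge N^2/\log N$. The original representation, with at most $n$ rows, then satisfies (6), and we use it from now on. Define $\ell\asymp\sqrt{\log N}$ by $e^{d\ell^2/(2\mu)}=N^{\gamma/16}$. Consider the trigonometric polynomials
$$P(u)=\sum_{j\in\mathbb Z^d,\ \pi|j|/\ell\le R/2}a_je^{i\pi j\cdot u/\ell},\qquad\sum_j|a_j|^2=1.$$
They have $D\asymp(\log N)^d$ coefficients, and $|P|^2\le(\sum_j|a_j|)^2\le D$.

Let $Y$ be a centered Gaussian vector with covariance $H$. Its density is at least $(2\pi L)^{-d/2}N^{-\gamma/16}$ on $[-\ell,\ell]^d$, so Parseval's identity gives $\mathbb E|P(Y)|^2\ge N^{-\gamma/16}$. By (9) with imaginary $\zeta$, the characteristic functions of $U$ and $Y$ differ by at most $N^{-\gamma/8}$ at every frequency of $|P|^2$. Hence
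$$\mathbb E|P(U)|^2\ge N^{-\gamma/16}-DN^{-\gamma/8}\ge\tfrac12N^{-\gamma/16}.\tag{11}$$
On the other hand, Markov's inequality and (8) at the points $\pm\sqrt{\log N}\,e_j$ give
$$\mathbb P\big(|U|_\infty>(1+L)\sqrt{\log N}\big)\le4d/N.$$

Suppose that fewer than $D$ rows lie in the cube $|w-p|_\infty\le(1+L)\sqrt{(\log N)/t}$. Some normalized $P$ then vanishes at all the corresponding values of $U$. This gives $\mathbb E|P(U)|^2\le4dD/N$, contradicting (11).

Every such cube with center in $\nabla F(K')$ therefore contains at least $D$ rows. Since $\nabla F(K')$ contains a ball of fixed radius, we can choose at least $c(t/\log N)^{d/2}$ disjoint cubes of this kind. Thus $n\ge c(t\log N)^{d/2}$, which is (10). ∎

Prop. 1 first shows that Thm. 2 cannot be improved, even by a logarithm.

**Theorem 3 (Exact Gradient Rate for Strongly Convex Functions).** Let $\alpha>1$. There is $L_0=L_0(d,\delta,\alpha)$ such that, for $L\ge L_0\mu$,
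$$\sup_{F\in\mathcal S_\alpha(\mu,L)}E_n(F)\asymp n^{-\alpha/d}.$$

*Proof.* The upper bound is Thm. 2. For the lower bound, we may assume that $\mu=1$ by scaling, and that $n$ is large by monotonicity. Let $N=n^{1/d}$ and $\nu=BN$, where $B\ge1$ is a constant to be chosen and $N\ge B$. The potential
$$F(x)=|x|^2-\nu^{-\alpha-1}\cos(\nu x_1)$$
belongs to $\mathcal S_\alpha(1,L_0)$, with $L_0$ independent of $\nu$.

Suppose that $g\in\mathcal N_n$ satisfies $\|g-\nabla F\|_Q\le\nu^{-\alpha}/2$. Prop. 1(b) applies with $K=Q$, $K'=[\frac14,\frac34]^d$, and $\gamma=\min(1,\alpha-1)$. Its constants do not depend on $B$. The function $u(x)=e_1\cdot g(x)-2x_1$ is bounded by $2\nu^{-\alpha}$ on $Q$, and by $3$ on the complex discs of Prop. 1. Since $\log\nu\le2\log N$, Lemma 5 gives
$$|\partial_1u|\le C_4N\nu^{-\alpha}\quad\text{on }K',$$
with $C_4$ independent of $B$.

However, $u$ changes by at least $\nu^{-\alpha}$ between consecutive extrema of $\sin(\nu x_1)$, which are $\pi/\nu$ apart. Hence $B\le\pi C_4$. Choosing a larger $B$ shows that $E_n(F)\ge\frac12(BN)^{-\alpha}$. ∎

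The same argument constrains each individual potential.

**Theorem 4 (Smoothness from the Approximation Rate).** Let $F$ be strongly convex and $L$-smooth on $Q$, and let $\alpha>1$ be a noninteger. If $E_n(F)=O(n^{-\alpha/d})$, then $\nabla F\in\mathcal H^\alpha(K')$ for every closed cube $K'\subset(0,1)^d$.

*Proof.* Choose $g_j\in\mathcal N_{2^{jd}}$ with $\|g_j-\nabla F\|_Q\le C2^{-j\alpha}$. Put $u_j=g_{j+1}-g_j$ and $\gamma=\frac12\min(1,\alpha-1)$. Prop. 1 applies to $g_j$ for all $j\ge j_0$, and
$$\nabla F=g_{j_0}+\sum_{j\ge j_0}u_j.$$
Let $\rho_j$ be a radius that Prop. 1 provides for both $g_j$ and $g_{j+1}$. Apply Lemma 5 to each component of $u_j$ in each direction, and recover mixed derivatives by polarization. For every $m\ge0$,
$$\|\nabla^mu_j\|_{K'}\le C_m2^{-j\alpha}(j/\rho_j)^m.\tag{12}$$

Suppose that $\|\nabla^mu_j\|_{K'}\le C_m2^{j(m-\beta)}$ for all $m$ and some noninteger $\beta>0$. With $k=\lfloor\beta\rfloor$, the series then converges in $C^k(K')$. The $k$th derivatives of its sum vary over a distance $h$ by at most
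$$C\sum_j2^{j(k-\beta)}\min(1,2^jh)\le Ch^{\beta-k}.$$
Hence $\nabla F\in\mathcal H^\beta(K')$.

We use this observation twice. Prop. 1(a) gives (12) with $\rho_j=c2^{-j}$, which allows $\beta=1+\gamma<\alpha$. Thus $H_F$ is $\gamma$-Hölder on every interior cube. Prop. 1(b) now applies on an interior cube $K$ slightly larger than $K'$. It gives (12) with $\rho_j=cj2^{-j}$, which allows $\beta=\alpha$. ∎

Thms. 2 and 4 together give a characterization. Let $F$ be strongly convex and $L$-smooth on an open convex set, and let $\alpha>1$ be a noninteger. Then the error is $O(n^{-\alpha/d})$ on every closed cube in that set if and only if $\nabla F$ is locally in $\mathcal H^\alpha$.

### 4.4 Gradients of Potentials with Degenerate Hessians

Strong convexity does not affect the order in Thm. 1. We finish by showing that it does affect the order for every $\alpha>1$.

**Proposition 2 (Necessity of Strong Convexity).** Let $1<\alpha\le3$ and $s=\alpha+1$. The convex potential $F(x)=|x_1-\frac12|^s+\sum_{j\ge2}x_j^2$ has $\nabla F\in\mathcal H^\alpha(Q_\delta)$, and
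$$E_n(F)\ge c\,n^{-2\alpha/((\alpha+1)d)}.$$
In particular, there is a convex quartic polynomial with $E_n(F)\ge cn^{-3/(2d)}$.

*Proof.* For any finitely supported real random variable $X$ and $0<u\le1$, Cauchy–Schwarz gives
$$(\mathbb E\cosh X-1)^2\le\mathbb EX^2\;\mathbb E\cosh2X\le\frac2{u^2}(\mathbb E\cosh uX-1)\,\mathbb E\cosh2X.$$
If we replace each $\mathbb E\cosh vX$ by $e^{|v|^s}$, the outer inequality fails for a small fixed $u$, because $s>2$. By continuity, there is $\eta>0$ such that no such $X$ satisfies
$$\big|\log\mathbb Ee^{vX}-|v|^s\big|\le2\eta\qquad\text{for all }|v|\le2.\tag{13}$$

Let $g\in\mathcal N_n$ have scale $t$ and error at most $\epsilon$ on $Q$, where $\epsilon>0$ is small. Put $T=\frac12(\eta/\epsilon)^{s/\alpha}$. If $t\le T$, Rem. 2 gives a representation with scale $\tau\in[T,2T]$. For this representation, let $X=\tau^{\alpha/s}\,e_1\cdot V_x$, where $x$ is the center of $Q$. By (2),
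$$\log\mathbb Ee^{vX}=\tau\big(G(x+v\tau^{-1/s}e_1)-G(x)\big).$$
For $|v|\le2$, this differs from $|v|^s$ by at most $2\tau^{\alpha/s}\epsilon\le2\eta$. So $X$ satisfies (13), which is impossible.

Hence $t>T$. Lemma 2 applies with $K=Q$ and $K'=[\frac14,\frac34]^d$. Since $s<2\alpha$, it gives
$$n^{-1/d}\le C(\epsilon+T^{-1/2})\le C\epsilon^{s/(2\alpha)}.\qquad∎$$

## 5 Conclusion

We replaced the density theorem for softmax mGradNets by exact rates. For general convex potentials, the worst-case order is determined by the modulus of continuity of the gradient. For strongly convex potentials, one softmax layer attains the order $n^{-\alpha/d}$ for every $\alpha>1$, and this rate characterizes noninteger local smoothness.

Our constants depend on the dimension, and our lower bounds concern the single layer (1). We have not determined the exact order for convex potentials with $\alpha>1$ whose Hessians may degenerate. By Thm. 1 and Prop. 2, its exponent lies between $1/d$ and $\min\{2\alpha/(\alpha+1),\,3/2\}/d$.
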